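# Optimal Online Learning of Dynamic Parameters with a Single Consensus Step

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a social network can track a changing state when individuals average with their neighbors once per period. Shahrampour, Rakhlin and Jadbabaie computed the steady state mean-square deviation (MSD) of two such estimators, under a bound on the rate of change. For every network and every rate of change, we find the exact minimum over all linear estimators of this kind, with unrestricted memory and message size, and we give an estimator that attains it. The minimum is strictly below the MSD of both earlier estimators unless the network averages exactly in one step. It equals the error under unrestricted communication if and only if the network is a distance-regular graph with equal weights. We then allow only $m$ numbers per message and determine the best MSD of robustly stable fixed-gain estimators, up to a factor independent of the network. On $d$-dimensional lattices, fixed-gain estimators achieve the optimal rate if and only if $m>d/4$.

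## 1 Introduction

Individuals who follow a price, a demand or an environmental quantity face a conflict. Pooling signals over time and across the network suppresses noise, but a distant signal is outdated when it arrives. This conflict has been studied for rule-of-thumb learners [2], for Bayesian agents [3, 4], and for sensors running consensus or diffusion filters [5, 6].

Our starting point is the work of Shahrampour, Rakhlin and Jadbabaie [1]. There the state follows a geometric random walk with rate of change $a$, and agents apply a communication matrix $P$ once per period. The main theorem [1, Theorem 5] expresses the steady state MSD of two estimators through the spectrum of $P$. It requires $|a|<2/(1-\lambda_N(P))$, and optimality is obtained only on the complete graph. Related work optimizes the weights of a prescribed update [5, 7, 8], studies how unstable a state it can track [7, 9], or bounds its regret [10]. These results do not say how much is lost by prescribing the update. Memory is known to give optimal learning on the complete graph [3], and the optimum under unrestricted communication is a Kalman filter on delayed signals (see [11] for a fixed state). To our knowledge, the best MSD achievable by averaging with a given matrix $P$ has not been determined.

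We determine it exactly. A signal that has been through $k$ consensus steps is worth $n_k$ independent signals, where $1/n_k$ is the Christoffel function of the spectrum at the consensus eigenvalue. The optimal MSD is a composition of scalar Riccati maps with these sample sizes. The polynomials we use are those of optimal averaging of static data, due to Diekmann, Frommer and Monien [12] and developed by Berthier, Bach and Gaillard [13] and Berthier and Li [14]. A related effective number of neighbors for plain gossip appears in [15]. We also identify all networks on which averaging loses nothing against forwarding every signal. The argument borrows the comparison between polynomials and ball sizes behind the spectral excess theorem of Fiol and Garriga [16].

The optimal estimator sends long messages, so we next ask what can be done with $m$ numbers per message and fixed gains. We give upper and lower bounds that match on every network, up to a factor depending only on $m$ and $a$. The upper bound cascades the second-order averaging iteration of [17]. The lower bound allows arbitrary finite memory: the response of any such estimator is a rational function of degree at most $m$ in the network eigenvalue, and its poles cannot come too close to the consensus eigenvalue.

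Finally, we evaluate these results on lattices when the state drifts slowly. One number per message, the budget of [1], already improves the exponent of the MSD in every dimension. With $m$ numbers there is a critical dimension, equal to $4m$. Limitations that depend on dimension are known for coherence under local feedback [18, 19]. The one found here comes from the size of the messages.

## 2 Preliminaries

### 2.1 State and Observation Model

We use the model of [1]. There are $N\ge2$ agents, and the state $x_t\in\mathbb R$ and the vector $y_t\in\mathbb R^N$ of private signals satisfy
$$x_{t+1}=ax_t+r_t,\qquad y_t=x_t\mathbf 1+w_t,\qquad t\ge0. \tag{1}$$
The rate of change $a\neq0$ is known and otherwise arbitrary. The variables $x_0$, $r_t$ and $w_{i,t}$ are independent, and $\mathbb E x_0^2<\infty$. The noises have mean zero and variances $\sigma_r^2>0$ and $\sigma_w^2>0$.

### 2.2 Communication Structure

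**Assumption 1.** The graph $\mathcal G$ is undirected and connected. The matrix $P=[p_{ij}]$ is symmetric and stochastic, and for $i\ne j$ we have $p_{ij}>0$ exactly when $\{i,j\}$ is an edge.

Let $\lambda_N(P)$ be the smallest eigenvalue of $P$, and put
$$L\triangleq\frac{I-P}{1-\lambda_N(P)} .$$
The spectrum of $L$ lies in $[0,1]$ and contains both endpoints. The eigenvalue $0$ is simple, with eigenvector $\mathbf 1$. Let $D+1$ be the number of distinct eigenvalues, and let $\mu$ give mass $1/N$ to each eigenvalue, counted with multiplicity. For a function $h$ we write $\|h\|_\mu^2=\int h^2d\mu=\frac1N\operatorname{Tr}h(L)^2$.

### 2.3 Estimate Updates

Let $\hat x_t\in\mathbb R^N$ be the vector of beliefs about $x_t$. For a signal weight $\alpha\in(0,1]$, the two estimators of [1] and the diffusion rule of [5] are
$$\hat x_{t+1}=a\big(P\hat x_t+\alpha(y_t-\hat x_t)\big),\tag{2}$$
$$\hat x_{t+1}=a\big(P\hat x_t+\alpha(Py_t-\hat x_t)\big),\tag{3}$$
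$$\hat x_{t+1}=aP\big(\hat x_t+\alpha(y_t-\hat x_t)\big).\tag{4}$$
We keep their way of communicating and leave the rest free.

**Definition 2.** In period $t$ of a *consensus estimator*, agent $i$ observes $y_{i,t}$, broadcasts a vector $u_{i,t}$, receives $\sum_jp_{ij}u_{j,t}$, and forms $\hat x_{i,t+1}$. Messages and beliefs are linear functions of everything the agent has observed and received. The coefficients are common to all agents, and may depend on $t$, $P$, $a$, $\sigma_r$ and $\sigma_w$.

An agent knows her own message, so she equivalently receives $\sum_jL_{ij}u_{j,t}$. The estimator is *fixed-gain with message size $m$* if
$$u_{i,t}=C\zeta_{i,t}+\mathbf e\,y_{i,t}\in\mathbb R^m,\qquad \zeta_{i,t+1}=A\zeta_{i,t}+B\sum_jL_{ij}u_{j,t}+\mathbf f\,y_{i,t},\qquad \hat x_{i,t}=\mathbf c^{\mathsf T}\zeta_{i,t}, \tag{5}$$
where the memory $\zeta_{i,t}$ has any finite dimension and starts at zero.

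We call (5) *robust* if $A+\ell BC$ has spectral radius less than one for all $\ell\in[0,1]$. This means that it stays stable when all links are weakened by a common factor. Rules (2)–(4) are fixed-gain with $m=1$. They are robust whenever they are stable, since their memory is scalar.

### 2.4 Error Process

Let $\xi_t\triangleq\hat x_t-x_t\mathbf 1$.

**Lemma 3.** *Every consensus estimator satisfies $\hat x_{t+1}=\sum_{k=0}^th_k(L)y_{t-k}$ for polynomials $h_k$ of degree at most $k+1$, which may depend on $t$. With $b_0=1$ and $b_{k+1}=ab_k-h_k(0)$,*
$$\frac1N\mathbb E\|\xi_{t+1}\|^2=\sum_{k=0}^t\big(\sigma_r^2b_k^2+\sigma_w^2\|h_k\|_\mu^2\big)+b_{t+1}^2\,\mathbb Ex_0^2. \tag{6}$$
*For a fixed-gain estimator, $h_k(\ell)=\mathbf c^{\mathsf T}(A+\ell BC)^k(\mathbf f+\ell B\mathbf e)$, and (6) converges to*
$$J(h)\triangleq\sum_{k\ge0}\big(\sigma_r^2b_k^2+\sigma_w^2\|h_k\|_\mu^2\big)\in(0,\infty]. \tag{7}$$

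For (2) and (3), the series (7) is geometric at each eigenvalue, and summing it gives [1, Theorem 5]. Proofs omitted from the text are in the Supplementary Material.

## 3 Social Learning: The Optimal Mean-Square Deviation

**Definition 4.** The *steady state MSD* of an estimator is $\limsup_{t\to\infty}\frac1N\mathbb E\|\xi_t\|^2$. Its infimum over all consensus estimators is denoted by $\mathrm{MSD}^*$.

Let $\phi_0,\dots,\phi_D$ be the orthonormal polynomials of $\mu$, and define
$$n_k\triangleq\sum_{j\le\min(k,D)}\phi_j(0)^2,\qquad q_k\triangleq\frac1{n_k}\sum_{j\le \min(k,D)}\phi_j(0)\phi_j .$$
Then $q_k(0)=1$, and $\int hq_k\,d\mu=h(0)/n_k$ whenever $\deg h\le k$. Hence
$$\|h\|_\mu^2=\frac{h(0)^2}{n_k}+\|h-h(0)q_k\|_\mu^2\qquad(\deg h\le k). \tag{8}$$
So $q_k(L)$ is the best average computable in $k$ steps, and it divides the noise variance by $n_k$. The zeros of each $\phi_j$ lie in $(0,1)$, and polynomials of degree $D$ interpolate any function on the spectrum. Therefore $1=n_0<n_1<\dots<n_D=N$ and $q_D(L)=\mathbf 1\mathbf 1^{\mathsf T}/N$.

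The Riccati map for $n$ independent signals is
$$F_n(s)\triangleq\sigma_r^2+\frac{a^2\sigma_w^2s}{\sigma_w^2+ns}.$$
The positive fixed point $\Sigma_{KF}$ of $F_N$ is the error of the centralized Kalman filter. Set $s_k=\Sigma_{KF}$ for $k\ge D$, and for all $k\geq1$ let
$$s_k=F_{n_k}(s_{k+1}),\qquad g_k=\frac{n_ks_{k+1}}{\sigma_w^2+n_ks_{k+1}}.$$

Our estimator is as follows, with all quantities at negative times equal to zero. In period $t$, agent $i$ broadcasts $[L^jy_{t-j}]_i$ for $0\le j<D$ and thereby learns $[L^{j+1}y_{t-j}]_i$. She then knows her coordinate of $Y^{(k)}_t\triangleq q_k(L)y_{t-k+1}$ for $1\le k\le D$. She computes her coordinate of
$$\begin{aligned}\chi^{(D)}_t&=a\big((1-g_D)\chi^{(D)}_{t-1}+g_DY^{(D)}_t\big),\\ \chi^{(k)}_t&=a\big((1-g_k)\chi^{(k+1)}_t+g_kY^{(k)}_t\big),\qquad k=D-1,\dots,1,\end{aligned}\tag{9}$$
and the beliefs are $\hat x_{t+1}=\chi^{(1)}_t$. The first line is the centralized filter, run with a delay. The second line brings it up to date using partially averaged signals.

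**Theorem 5 (Optimal MSD).** *Under Assumption 1, for every rate of change $a\ne0$,*
$$\mathrm{MSD}^*=s_1=F_{n_1}\circ F_{n_2}\circ\cdots\circ F_{n_{D-1}}(\Sigma_{KF}). \tag{10}$$
*The robust fixed-gain estimator (9) attains this value. Moreover, every fixed-gain estimator with finite MSD satisfies*
$$\mathrm{MSD}-\mathrm{MSD}^*=\sum_{k\ge0}\Big[\sigma_w^2\|h_k-h_k(0)q_{k+1}\|_\mu^2+\Big(s_{k+2}+\frac{\sigma_w^2}{n_{k+1}}\Big)\big(h_k(0)-ag_{k+1}b_k\big)^2\Big]. \tag{11}$$

The two terms in (11) are the cost of imperfect averaging across agents and the cost of imperfect weighting over time. If messages may not contain the current signal, as in (2), then $\deg h_k\le k$, and the same proof gives the optimum $F_1(s_1)$.

**Corollary 6.** *For every $\alpha$, the MSD of (2) is strictly larger than $\mathrm{MSD}^*$. The same holds for (3) and (4) unless $P=\mathbf 1\mathbf 1^{\mathsf T}/N$.*

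*Proof.* All three rules have $b_k=a^k(1-\alpha)^k$ and $h_k(0)=a\alpha b_k$. If (11) vanishes, then $\alpha=g_1<1$, so every $b_k$ is nonzero and every $g_k$ equals $\alpha$. When $D\ge2$ we have $g_{D-1}<g_D$, so $D=1$. Then $h_0(L)$ must equal $a\alpha\mathbf 1\mathbf 1^{\mathsf T}/N$. But it equals $a\alpha I$ for (2), and $a\alpha P$ for (3) and (4). ∎

We next compare with *unrestricted communication*, where messages are arbitrary, may be treated differently for each neighbor, and travel one edge per period. Then $\hat x_{i,t+1}$ can depend on $y_{j,t-k}$ exactly when $\operatorname{dist}(i,j)\le k+1$. Let $v_k(i)$ be the number of agents within distance $k$ of $i$. The best linear prediction from these signals is a Kalman filter, and its MSD is
$$\mathrm{MSD}^\circ\triangleq\frac1N\sum_{i=1}^NF_{v_1(i)}\circ\cdots\circ F_{v_{D-1}(i)}(\Sigma_{KF}). \tag{12}$$
In the centered Gaussian model, no nonlinear protocol does better.

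**Proposition 7.** *We have $\mathrm{MSD}^*\ge\mathrm{MSD}^\circ$, with equality if and only if $\mathcal G$ is distance-regular and all its edges have the same weight.*

The optimality that [1] obtains on the complete graph thus extends to cycles, hypercubes, strongly regular graphs and all other distance-regular graphs. On these networks, with equal weights and Gaussian noise, no protocol of any kind improves on (9).

## 4 The Impact of Message Size on Social Learning

Estimator (9) has message size $D$. Let $\mathrm{MSD}^{(m)}$ be the infimum of the MSD over robust fixed-gain estimators with message size $m\ge1$. For $0\le\rho<1$, define $\nu_m(\rho)$ by
$$\frac1{\nu_m(\rho)}\triangleq\min_{\deg p\le m,\ p(0)=1}\int p(\ell)^2\Big(1+\frac{4\rho\ell}{(1-\rho)^2}\Big)^{-2m}d\mu(\ell). \tag{13}$$
It plays the role of $n_k$ for signals of age about $1/(1-\rho)$.

Let $a_*=\min\{|a|,1/|a|\}$. Let $\Sigma_0=\sigma_r^2/(1-a^2)$ if $|a|<1$, and $\Sigma_0=\infty$ otherwise. Put
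$$R(\rho)\triangleq\frac{\sigma_r^2}{1-\rho},\qquad W(\rho)\triangleq\frac{\sigma_w^2(1-\rho)}{\nu_m(\rho)},\qquad \Psi_m\triangleq\min\Big\{\Sigma_0,\ \inf_{0\le\rho\le a_*,\ \rho<1}\big(R(\rho)+W(\rho)\big)\Big\}.$$

**Theorem 8 (Limited Messages).** *Under Assumption 1, for every $a\neq0$ and $m\ge1$,*
$$\tfrac15\Psi_m\le\mathrm{MSD}^{(m)}\le K\,\Psi_m,$$
*where $K=4\cdot9^m$ if $|a|\le1$, and $K=4(48|a|)^{2m}$ if $|a|>1$.*

We describe the estimator behind the upper bound for $a>0$. Write a minimizer of (13) as $p(\ell)=\prod_{j=1}^m(1-\omega_j\ell)$. The $\omega_j$ may be taken real, because replacing them by their real parts does not increase $|p|$ on the real line. Starting from $o^{(0)}_t=y_t$, the agents run
$$u^{(j)}_t=2\rho(I-2L)u^{(j)}_{t-1}-\rho^2u^{(j)}_{t-2}+(1-\rho)^2o^{(j-1)}_t,\qquad o^{(j)}_{t+1}=(I-\omega_jL)u^{(j)}_t, \tag{14}$$
for $j=1,\dots,m$. In period $t$ they broadcast only $u^{(1)}_t,\dots,u^{(m)}_t$.

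Each agent passes her coordinate of $o^{(m)}$ through $2m+1$ private smoothers of the form $\mathrm{out}_t=\rho\,\mathrm{out}_{t-1}+(1-\rho)\,\mathrm{in}_t$. Her belief is the result multiplied by
$$\kappa=1\quad(a\le1),\qquad\kappa=a^m\Big(\frac{1-\rho/a}{1-\rho}\Big)^{4m+1}\quad(a>1).$$

To see the size of the gain, let $\mathcal G$ be the torus $\mathbb Z_M^d$, with $M$ even and a common edge weight $\beta\in(0,\frac1{2d}]$. Take $a=1$, $\sigma_w^2=1$ and $\sigma_r^2=\varepsilon$. As in [1], the network grows first: each relation below holds for both the lower and the upper limit in $M$, as $\varepsilon\to0$. Implied constants depend only on $d$ and $m$.

**Theorem 9 (Critical Dimension).** *Let $\gamma=1/(d+2)$, and put*
$$c_d=\gamma^{-2\gamma}\frac{\Gamma(1+\gamma)}{\Gamma(1-\gamma)},\qquad\vartheta^*=\frac{(\pi/d)^{d/2}}{\Gamma(1+d/2)},\qquad\vartheta^\circ=\frac{2^d}{d!}.$$

**(a)** *We have $\mathrm{MSD}^*\sim c_d(\vartheta^*)^{-\gamma}\varepsilon^{1-\gamma}$ and $\mathrm{MSD}^\circ\sim c_d(\vartheta^\circ)^{-\gamma}\varepsilon^{1-\gamma}$. Their limiting ratio is less than $\sqrt{2e/\pi}<1.32$ in every dimension.*

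**(b)** *The best MSD of fixed-gain estimators with message size $m$, whether or not robustness is required, is of order*
$$\varepsilon^{\frac{d+1}{d+2}}\ \ (d<4m),\qquad \varepsilon^{\frac{4m+1}{4m+2}}\big(\log\tfrac1\varepsilon\big)^{\frac1{4m+2}}\ \ (d=4m),\qquad\varepsilon^{\frac{4m+1}{4m+2}}\ \ (d>4m).$$
*Estimator (14) with all $\omega_j=0$ attains this order.*

**(c)** *Even with the best $\alpha$ and $\beta$, the MSD of each of (2)–(4) is at least of order $\varepsilon^{3/5}$ for $d=1$, $\varepsilon^{2/3}(\log\frac1\varepsilon)^{1/3}$ for $d=2$, and $\varepsilon^{2/3}$ for $d\ge3$.*

The table lists the exponents of $\varepsilon$. Larger is better, and a dagger marks a logarithmic loss.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|
| Rules (2)–(4), at best | 3/5 | 2/3† | 2/3 | 2/3 | 2/3 |
| Estimator (14), $m=1$ | 2/3 | 3/4 | 4/5 | 5/6† | 5/6 |
| Estimator (9), and unrestricted communication | 2/3 | 3/4 | 4/5 | 5/6 | $\frac{d+1}{d+2}$ |

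The first two rows use the same amount of communication, so the gap between them is due to memory alone.

## 5 Conclusion

We found the exact minimum MSD of linear estimators that take one consensus step per period, on every network and at every rate of change. It coincides with the optimum under unrestricted communication precisely on distance-regular graphs with equal weights. On lattices with slow drift it is asymptotically within a factor $1.32$ of that optimum. For message size $m$ we determined the best robust fixed-gain MSD up to a factor independent of the network, and found the critical dimension $4m$. The lower bounds on message size concern estimators of the form (5). They do not cover time-varying gains or rules that treat neighbors individually.

## Supplementary Material

***Proof of Lemma 3.*** By induction on $t$, each component of the period-$t$ message, stacked over agents, has the form $\sum_k\pi_k(L)y_{t-k}$ with $\deg\pi_k\le k$. Reception multiplies it by $L$, which gives the stated form of $\hat x_{t+1}$.

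Using $h_k(L)\mathbf 1=h_k(0)\mathbf 1$ and substituting (1) repeatedly, we get
$$\xi_{t+1}=\sum_{k=0}^th_k(L)w_{t-k}-\Big(\sum_{k=0}^tb_kr_{t-k}+b_{t+1}x_0\Big)\mathbf 1 .$$
The terms are orthogonal in mean square, and (6) follows.

The formula for $h_k$ comes from iterating (5) in an eigenbasis of $L$. If $J(h)<\infty$, then $b_t\to0$ and (6) tends to $J(h)$. Otherwise (6) tends to infinity. ∎

***Proof of Theorem 5.*** For $s\ge0$ and $g=ns/(\sigma_w^2+ns)$, completing the square in $\eta$ gives
$$\sigma_r^2b^2+\frac{\sigma_w^2}n\eta^2+s(ab-\eta)^2=F_n(s)b^2+\Big(s+\frac{\sigma_w^2}n\Big)(\eta-agb)^2. \tag{15}$$
Together with (8), this shows that for every consensus estimator and every $s\ge0$,
$$\sigma_r^2b_k^2+\sigma_w^2\|h_k\|_\mu^2+sb_{k+1}^2\ge F_{n_{k+1}}(s)\,b_k^2 .$$
Apply this in (6) for $k=t,t-1,\dots,0$, starting with $s=0$. We obtain
$$\frac1N\mathbb E\|\xi_{t+1}\|^2\ge F_{n_1}\circ\cdots\circ F_{n_{t+1}}(0).$$
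The map $F_N$ is increasing, concave and bounded, with $F_N(0)>0$, so its iterates from $0$ converge to $\Sigma_{KF}$. The right side therefore tends to $s_1$, and $\mathrm{MSD}^*\ge s_1$.

For a fixed-gain estimator, (8) and (15) with $s=s_{k+2}$ show that the $k$th summand of (11) equals
$$\sigma_r^2b_k^2+\sigma_w^2\|h_k\|_\mu^2+s_{k+2}b_{k+1}^2-s_{k+1}b_k^2 .$$
If $J(h)<\infty$, then $b_k\to0$, and the sum telescopes to $J(h)-s_1$.

It remains to examine (9). Its only feedback coefficient is $a(1-g_D)$, which does not depend on $\ell$. By (15) with $b=1$ and $\eta=ag_D$,
$$\Sigma_{KF}=\sigma_r^2+a^2g_D^2\sigma_w^2/N+a^2(1-g_D)^2\Sigma_{KF}.$$
Hence $|a(1-g_D)|<1$, so (9) is robust. Unrolling it gives $b_k=\prod_{j=1}^ka(1-g_j)$ and $h_k=ag_{k+1}b_kq_{k+1}$. Thus $J(h)<\infty$ and every summand of (11) vanishes. This proves (10), and with it (11). ∎

***Proof of Proposition 7.*** The diameter is at most $D$, because $q_D(L)$ has no zero entry.

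Let $\mathbf b$ be the uniform probability vector on the ball of radius $k$ around $i$. A vector $\mathbf h$ supported on this ball, with coordinate sum $\eta$, satisfies
$$\|\mathbf h\|^2=\eta^2/v_k(i)+\|\mathbf h-\eta\mathbf b\|^2.$$
With this identity in place of (8), the proofs of Lemma 3 and Theorem 5 apply to the error of agent $i$ alone. They show that her best limiting error is the $i$th summand of (12), and they give the analogue of (11) for her excess error. In particular, $\mathrm{MSD}^*\ge\mathrm{MSD}^\circ$.

Let $\mathcal A_k$ be the $0$–$1$ matrix of pairs at distance $k$. A connected graph is distance-regular if and only if $\mathcal A_k$ is a polynomial of degree $k$ in $\mathcal A_1$ for every $k$ up to the diameter [20].

Suppose that equality holds. Then no agent has excess error under (9). Since $h_{k-1}(0)\ne0$, row $i$ of $q_k(L)$ is uniform on the ball of radius $k$ around $i$, for all $i$ and all $k\ge1$. The matrix $q_k(L)$ is symmetric and the graph is connected, so $v_k(i)=v_k$ does not depend on $i$. Thus
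$$v_kq_k(L)=I+\mathcal A_1+\dots+\mathcal A_k .$$
The case $k=1$ shows that $L$ is an affine function of $\mathcal A_1$, so the edge weights are equal. Taking differences shows that $\mathcal A_k$ is a polynomial of degree at most $k$ in $\mathcal A_1$. When $\mathcal A_k\neq0$ the degree is exactly $k$, because lower powers vanish on pairs at distance $k$. So $\mathcal G$ is distance-regular.

Conversely, suppose $\mathcal G$ is distance-regular with equal weights. Then $(I+\dots+\mathcal A_k)/v_k=q(L)$ for a polynomial with $\deg q\le k$, $q(0)=1$ and $\|q\|_\mu^2=1/v_k$. By (8), $n_k\ge v_k$. Since $F_n(s)$ decreases in $n$ and increases in $s$, we get $\mathrm{MSD}^*\le\mathrm{MSD}^\circ$. ∎

For the remaining proofs we may assume $a>0$. Indeed, replacing $(a,A,B,\mathbf f)$ by their negatives changes $h_k$ and $b_k$ only by signs, and preserves robustness. We write
$$H(z,\ell)\triangleq\sum_{k\ge0}h_k(\ell)z^k .$$

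For complex $\ell$, write $1-2\ell=\cos\theta$ and put $\Phi(\ell)=e^{|\operatorname{Im}\theta|}$. Bernstein's inequality [21] states that a polynomial $h$ of degree at most $k$ satisfies
$$|h(\ell)|\le\Phi(\ell)^k\max_{[0,1]}|h|. \tag{16}$$
For $0<\rho<1$, the open ellipse $\Omega_\rho=\{\ell:\rho\Phi(\ell)<1\}$ contains $[0,1]$. It also contains the disc $|\ell|<(1-\rho)^2/(4\rho)$, because $|\ell|=|\sin(\theta/2)|^2\ge\sinh^2(\operatorname{Im}\theta/2)$.

**Lemma 10.** *Let $\mu$ be a probability measure on $[0,1]$ whose support contains $0$, and define $J$ and $\Psi_m$ from $\mu$. Let $h_k$ be real polynomials. Suppose that for each $\rho\in(0,1)$, the function $H(\rho,\cdot)$ agrees on $[0,1]$ with a ratio of real polynomials of degree at most $m$ whose denominator has no zero in $\Omega_\rho$. Then $J(h)\ge\Psi_m/5$.*

*Proof.* Assume $J=J(h)<\infty$. Normalize the denominator to equal $1$ at $\ell=0$. It is then a product of at most $m$ factors $1-\ell/\ell_j$ with $|\ell_j|\ge(1-\rho)^2/(4\rho)$. Its modulus on $[0,1]$ is therefore at most $(1+4\rho\ell/(1-\rho)^2)^m$, and (13) gives
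$$\|H(\rho,\cdot)\|_\mu^2\ge H(\rho,0)^2/\nu_m(\rho).$$

Let $S=\sum_kb_k\rho^k$. By the Cauchy–Schwarz inequality,
$$J\ge(1-\rho^2)\big(\sigma_r^2S^2+\sigma_w^2H(\rho,0)^2/\nu_m(\rho)\big).$$
The recursion for $b_k$ gives $(1-a\rho)S+\rho H(\rho,0)=1$. A second application of Cauchy–Schwarz, together with $\rho^2/(1+\rho)\le1/2$, yields
$$\frac1J\le\frac{(1-a\rho)^2}{(1-\rho^2)\sigma_r^2}+\frac1{2W(\rho)}. \tag{17}$$
For $\rho\le a_*$ we have $0\le1-a\rho\le1-\rho^2$, so the first term is at most $2/R(\rho)$.

The function $W$ is continuous, because the weights in (13) at nearby values of $\rho$ have ratio uniformly close to one. So one of three cases occurs.

1. If $W(0)\le R(0)$, then $J\ge\sigma_r^2=R(0)\ge\Psi_m/2$.
2. If $W(\rho)=R(\rho)$ for some admissible $\rho>0$, then (17) gives $J\ge2R(\rho)/5\ge\Psi_m/5$.
3. Otherwise $W>R$ on the whole admissible range. Then $a\ne1$, since $W\le\sigma_w^2$ while $R(\rho)\to\infty$ as $\rho\to1$. Take $\rho=a_*$ in (17). If $a>1$, the first term vanishes, and $J\ge2W(a_*)\ge\Psi_m$. If $a<1$, the first term equals $1/\Sigma_0$, and the second is at most $1/(2R(a))\le1/(2\Sigma_0)$. Hence $J\ge2\Sigma_0/3$. ∎

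***Proof of Theorem 8.*** *Lower bound.* For an estimator (5), put $X=I-z(A+\ell BC)$. Then
$$H(z,\ell)=\mathbf c^{\mathsf T}X^{-1}(\mathbf f+\ell B\mathbf e)=-\det\begin{pmatrix}X&\mathbf f+\ell B\mathbf e\\ \mathbf c^{\mathsf T}&0\end{pmatrix}\Big/\det X . \tag{18}$$
In both determinants, the matrix multiplying $\ell$ factors through $B$ and so has rank at most $m$. Both determinants therefore have degree at most $m$ in $\ell$, whatever the size of the memory.

Suppose the estimator is robust. Then $\operatorname{Tr}(A+\ell BC)^k$ is a polynomial of degree at most $k$, bounded on $[0,1]$ by the dimension of $A$. The spectral radius of a matrix $Z$ equals $\limsup_k|\operatorname{Tr}Z^k|^{1/k}$. So by (16), the spectral radius of $A+\ell BC$ is at most $\Phi(\ell)$ for every complex $\ell$. For $z=\rho$ and $\ell\in\Omega_\rho$, the series for $H$ thus converges and $\det X\ne0$. Lemma 10 gives the lower bound.

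*Upper bound.* The zero estimator has MSD equal to $\Sigma_0$. It remains to bound the MSD of (14) for each admissible $\rho$. Put
$$\psi(z)=\frac{1-\rho}{1-\rho z},\qquad G(z,\ell)=(1-\rho z)^2+4\rho\ell z=(1-\rho e^{i\theta}z)(1-\rho e^{-i\theta}z),$$
where $\theta$ is real for $\ell\in[0,1]$. The estimator is a cascade of stages whose nonzero modes are $\rho e^{\pm i\theta}$ and $\rho$, so it is robust. Its response is
$$zH(z,\ell)=\kappa\,\psi(z)^{2m+1}p(\ell)\Big(\frac{(1-\rho)^2z}{G(z,\ell)}\Big)^m .$$

On $|z|=1$ we have $|G|\ge(1-\rho)^2$ and $|\psi|\le1$. Hence
$$(1-\rho)^2+4\rho\ell\le2|G|+|1-\rho z|^2\le3|G|/|\psi|^2 ,$$
and so $|H|\le\kappa3^m|\psi|\,|p(\ell)|\,(1+4\rho\ell/(1-\rho)^2)^{-m}$. The mean of $|\psi|^2$ over the circle is $(1-\rho)/(1+\rho)$. By Parseval's identity,
$$\sigma_w^2\sum_k\|h_k\|_\mu^2\le\kappa^29^mW(\rho). \tag{19}$$

At $\ell=0$ we have $zH(z,0)=\kappa z^m\psi(z)^{4m+1}=\kappa\,\mathbb Ez^\tau$. Here $\tau$ is $m$ plus a sum of $4m+1$ independent geometric variables of mean $\rho/(1-\rho)$. Thus $h_k(0)=\kappa\,\mathbb P(\tau=k+1)$ and
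$$\sigma_r^2\,\mathbb E\tau\le(4m+1)R(\rho)\le9^mR(\rho). \tag{20}$$

If $a\ge1$, our choice of $\kappa$ makes $\kappa\,\mathbb Ea^{-\tau}=1$. It follows that
$$b_k=\sum_{j\ge k}a^{k-j-1}h_j(0)\in[0,\kappa\,\mathbb P(\tau>k)],$$
so $\sum_kb_k^2\le\kappa^2\mathbb E\tau$. Moreover $\rho\le1/a$ gives $1-\rho/a\le1-\rho^2$, whence $\kappa\le a^m2^{4m+1}$.

If $a<1$, then
$$\sum_kb_kz^k=\frac{1-z}{1-az}\sum_k\mathbb P(\tau>k)z^k.$$
Since $|1-z|\le2|1-az|$ on the unit circle, $\sum_kb_k^2\le4\,\mathbb E\tau$.

Combining these bounds with (19) and (20) gives $J(h)\le K(R(\rho)+W(\rho))$ in all cases. ∎

***Proof of Theorem 9.*** The eigenvalues of $L$ are $\frac1d\sum_{j=1}^d\sin^2(\theta_j/2)$, with $\theta_j\in\frac{2\pi}M\mathbb Z_M$. Their measure $\mu_M$ converges weakly to the law $\mu_\infty$ obtained from independent uniform angles. The two measures have the same moments of every order less than $M$.

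Each variable $\sin^2(\theta_j/2)$ has density $1/(\pi\sqrt{x(1-x)})$. By Dirichlet's integral, $\mu_\infty$ has a density asymptotic to $c\,\ell^{d/2-1}$ as $\ell\downarrow0$, where $c=(d/\pi)^{d/2}/\Gamma(d/2)$.

Every interval $I\subset[0,1]$ has $\mu_\infty(I)\ge(2|I|/\pi)^d$, since all $d$ variables may fall in $I$. Markov's inequality [21] states that $\max|h'|\le2k^2\max|h|$ on $[0,1]$ when $\deg h\le k$. So $|h|$ is at least half its maximum on an interval of length $1/(4k^2)$, and
$$\max_{[0,1]}|h|\le C_dk^d\|h\|_{\mu_\infty}\qquad(\deg h\le k,\ k\geq1). \tag{21}$$
The same argument gives (21) for the Jacobi measure $d\mu'=c\,\ell^{d/2-1}d\ell$ on $[0,1]$.

*Part (a).* We first show that $n_k(\mu_\infty)\sim\vartheta^*k^d$. This agrees with the constant found in [14] for the Jacobi iteration on aperiodic lattices. The classical formula [22, §4.5] gives
$$n_k(\mu')=\frac d{2c}\binom{k+d/2}k^2\sim\vartheta^*k^d.$$
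We transfer it to $\mu_\infty$ by the localization method of [23]. Given $\delta>0$, choose $\ell_0>0$ such that the two densities agree within a factor $1+\delta$ on $(0,\ell_0]$. Let $q_k$ be the extremal polynomial for either measure. By (21), the squared norm of $q_k(\ell)(1-\ell)^{\lfloor\sqrt k\rfloor}$ in the other measure is at most
$$\Big(1+\delta+O\big(k^{2d}(1-\ell_0)^{2\lfloor\sqrt k\rfloor}\big)\Big)\big/n_k .$$
Hence $n_{k+\lfloor\sqrt k\rfloor}$ for each measure is at least $(1-o(1))n_k$ for the other. Since $n_k$ is monotone, the claim follows.

Next, for finitely supported sequences $(b_k)$ with $b_0=1$ and $(f_k)\neq0$,
$$\frac{f_0^2}{\sum_k\big[(f_k-f_{k+1})^2/\varepsilon+n_{k+1}f_{k+1}^2\big]}\le\mathrm{MSD}^*\le\sum_k\Big[\varepsilon b_k^2+\frac{(b_k-b_{k+1})^2}{n_{k+1}}\Big]. \tag{22}$$
The right side is the MSD of the estimator $h_k=(b_k-b_{k+1})q_{k+1}$. It equals $\mathrm{MSD}^*$ for the sequence $b^*$ of (9). The left inequality follows from Cauchy–Schwarz applied to
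$$f_0=\sum_k\big[b^*_k(f_k-f_{k+1})+(b^*_k-b^*_{k+1})f_{k+1}\big].$$
For fixed $k$ and $M>2k$ we have $n_k(\mu_M)=n_k(\mu_\infty)$. So (22), with the numbers $n_k(\mu_\infty)$, bounds both limits of $\mathrm{MSD}^*$ in $M$. By truncation, these bounds extend to exponentially decaying sequences.

Let $U$ be the positive decaying solution of $U''=t^dU$ on $[0,\infty)$ with $U'(0)=-1$. It is a multiple of $\sqrt t\,K_\gamma(2\gamma t^{1/(2\gamma)})$, where $K_\gamma$ is the modified Bessel function. Near zero it is thus proportional to $\Gamma(\gamma)\gamma^{-\gamma}+\Gamma(-\gamma)\gamma^\gamma t+o(t)$, which gives $U(0)=c_d$. Integration by parts gives $\int_0^\infty(U'^2+t^dU^2)\,dt=c_d$.

Put $T=(\vartheta^*\varepsilon)^{-\gamma}$, $b_k=-U'(k/T)$ and $f_k=U(k/T)$. Note that $b_k-b_{k+1}=\int_{k/T}^{(k+1)/T}t^dU\,dt$. After scaling, both sums in (22) are Riemann sums for the integral above. Dominated convergence applies because $n_{k+1}\asymp(k+1)^d$ and $U,U'$ decay exponentially. The right side of (22) is asymptotic to $c_d\varepsilon T$, and the denominator on the left to $c_d/(\varepsilon T)$. Hence $\mathrm{MSD}^*\sim c_d\varepsilon T$.

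The same argument, with the ball sizes $v_k\sim\vartheta^\circ k^d$ in place of $n_k$, gives the formula for $\mathrm{MSD}^\circ$. Finally, Stirling's bounds
$$d!\ge\sqrt{2\pi d}\,(d/e)^d,\qquad\Gamma(1+d/2)\le\sqrt{\pi d}\,(d/2e)^{d/2}e^{1/(6d)}$$
give $\vartheta^\circ/\vartheta^*<(2e/\pi)^{d/2}$. Raising this to the power $\gamma$ bounds the ratio.

*Part (b).* We first evaluate $\Psi_m$ for $\mu_\infty$. Put $T=1/(1-\rho)$. The weight in (13) is comparable to $(1+T^2\ell)^{-2m}$. By scaling and equivalence of norms, $\int_x^{2x}p^2\,d\ell\gtrsim x\,p(0)^2$ when $\deg p\le m$. Summing over dyadic intervals near zero gives a lower bound in (13), and $p=1$ gives a matching upper bound:
$$\frac1{\nu_m(\rho)}\asymp\int_0^1\frac{\ell^{d/2-1}\,d\ell}{(1+T^2\ell)^{2m}}\asymp\begin{cases}T^{-d},&d<4m,\\T^{-4m}\log(2T),&d=4m,\\T^{-4m},&d>4m.\end{cases}$$
Minimizing $\varepsilon T+1/(T\nu_m)$ over $T\ge1$ shows that $\Psi_m$ has the stated order.

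The proof of (19) applies equally to $p=1$, with the corresponding integral in place of $1/\nu_m$. Together with the weak convergence of $\mu_M$, this gives the upper bound.

For the lower bound, fix $\varepsilon$. Take any sequence $M\to\infty$ and fixed-gain estimators with message size $m$ whose MSDs converge to some $J_0<\infty$. They need not be robust, and their memories may grow with $M$. We show that $J_0\ge\Psi_m/5$.

For each $k$, the norms $\|h_k^M\|_{\mu_M}$ are bounded, and they equal $\|h_k^M\|_{\mu_\infty}$ once $M>2k+2$. Along a subsequence, every $h_k^M$ therefore converges coefficientwise to a polynomial $h_k$ of degree at most $k+1$. By Fatou's lemma, $J(h)\le J_0$ for the measure $\mu_\infty$. By (21) and (16), the limiting series $H(\rho,\cdot)$ is holomorphic on $\Omega_\rho$ for every $\rho\in(0,1)$.

It remains to show that this function is rational of degree at most $m$. Write $H(z,\ell)=\sum_j\eta_j(z)\ell^j$, and similarly for $H^M$. By (18), for all $j>m$,
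$$\sum_{i=0}^m\delta_i(z)\,\eta^M_{j-i}(z)=0$$
as formal power series, where $\det X=\sum_i\delta_i(z)\ell^i$ and $\delta_0(0)=1$. So all minors of order $m+1$ of the Hankel matrix $(\eta^M_{i+j+1})_{i,j\ge0}$ vanish.

Each coefficient of such a minor is a polynomial in finitely many coefficients of the $h_k^M$. The minors therefore vanish in the limit as well. The series $\eta_j(z)$ converge for $|z|<1$ by (16), (21) and Cauchy's estimates, so we may set $z=\rho$.

Kronecker's theorem [24] states that if $(\eta_{i+j+1})_{i,j\ge0}$ has rank at most $m$, then $\sum_j\eta_j\ell^j$ is a ratio of polynomials of degree at most $m$. Write $H(\rho,\cdot)$ as such a ratio in lowest terms. Since $H(\rho,\cdot)$ is holomorphic on the connected set $\Omega_\rho$, the denominator has no zero there. Lemma 10 now gives $J_0\ge J(h)\ge\Psi_m/5$.

*Part (c).* The eigenvalue of $P$ corresponding to $\ell$ is $\lambda=1-4d\beta\ell\ge1-2\ell$. For (2), (3) and (4), the function $h_k$ is $\alpha Q^k$ or $\alpha\lambda Q^k$, with $Q=\lambda-\alpha$ or $Q=(1-\alpha)\lambda$. When $\ell\le1/4$, we have $\lambda\ge1/2$, $|Q|<1$ and $1-Q^2\le2(\alpha+2\ell)$. By (7),
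$$\mathrm{MSD}\ge\frac\varepsilon{2\alpha}+\frac{\alpha^2}8\int_{[0,1/4]}\frac{d\mu_M(\ell)}{\alpha+2\ell}.$$
If $\alpha<\varepsilon$, this exceeds $1/2$. For $\alpha\in[\varepsilon,1]$, the integral converges uniformly as $M\to\infty$. Its limit is at least of order $\alpha^{-1/2}$ for $d=1$, $\log(2/\alpha)$ for $d=2$, and $1$ for $d\ge3$. Minimizing over $\alpha$ gives the three bounds. ∎
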